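# Gradient Projection Can Forget Exponentially: Exact Worst-Case Growth Rates in Federated Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient projection limits forgetting in federated continual learning by freezing the dominant input directions of earlier tasks. For FedProTIP, which projects every local step, Cha, Chen and Vikalo prove a forgetting bound linear in the number of tasks $T$, assuming bounded gradients along the trajectory. We show that this assumption cannot be replaced by bounds on the data.

We study noiseless least squares with a common teacher, full-batch gradients, a step size at most the inverse smoothness bound, and a dimension that may grow with $T$. Here FedAvg has bounded forgetting. With projection, for every memory threshold below one and every finite training budget, worst-case forgetting is $\Theta(\Lambda^T)$ for a base $\Lambda>1$ that we determine exactly. With at least two local steps, the base is strictly larger for local projection than for projection at the server.

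Exponential growth persists under the adequacy and interference assumptions of FedProTIP. Under these assumptions we determine the base up to a constant factor when adequacy is bounded away from one, for a range of step sizes that includes the canonical one and at least two local steps.

## 1 Introduction

In federated continual learning (FCL), clients train a shared model on a sequence of tasks and cannot revisit earlier data. Gradient projection methods store a subspace of past inputs and forbid later updates inside it. FOT (Bakman et al., 2024) imposes this constraint on the aggregated update. FedProTIP (Cha et al., 2026) imposes it at every local step.

Cha et al. analyze FedProTIP through two coefficients. The adequacy $\rho$ is the share of the current squared gradient that survives projection. The interference $\beta$ bounds the share of an old gradient that survives. For 1-smooth losses, with $E$ rounds of $S$ local steps of size $\eta$, their Theorem 2 bounds the loss increase on any old task by

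$$G^2(T-1)E\left(\beta\eta S+\tfrac12\eta^2S^2\right).\tag{1}$$

Here $G$ bounds the gradients at the iterates that the algorithm visits. Thus (1) is linear in $T$ only if those gradients stay bounded as tasks accumulate.

We show that projection itself can prevent this. Freezing a direction also freezes the training error left in it. A later task that sees this error must compensate by moving in a free direction, which creates new error. The memory then freezes that error too, and the process repeats. Any old task that is not completely protected is exposed to the growing error.

Our contributions concern realizable least squares with full-batch gradients, 1-smooth losses, $\eta\le1$, a memory threshold below one, and unrestricted dimension.

- **Exact growth rate.** Worst-case forgetting is $\Theta(\Lambda^T)$, where $\Lambda$ is the largest squared norm in an explicit family of $2\times2$ matrices. The base depends on neither the threshold nor the number of clients (Theorem 1).
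- **Local versus server projection.** For $S\ge2$, local projection has the strictly larger base. It is asymptotic to $0.407\ldots\times\eta SE$, while the server's base is at most $E+2$. If also $\eta SE\ge4$, there are streams on which local projection diverges and server projection does not (Theorem 2).
- **The effect of $\rho$ and $\beta$.** No $\rho<1$ and $\beta>0$ prevent exponential forgetting (Proposition 1). For $\rho\le1/2$, $S\ge2$ and $\eta S\le1\le\eta SE$, we find the base for local projection up to an absolute constant, with the number of clients unrestricted (Theorem 3).

## 2 Related Work

### 2.1 Federated Continual Learning

FOT and FedProTIP both adapt gradient projection memory (Saha et al., 2021) to FedAvg (McMahan et al., 2017). Cha et al. report that local projection outperforms server projection on image benchmarks. Their bound (1) does not compare the two placements. We compare them in the worst case.

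Our proof of Theorem 3 adapts two known observations about local steps on quadratics. Such steps optimize a surrogate quadratic (Charles & Konečný, 2021), and their fixed points need not be stationary for the true loss (Pathak & Wainwright, 2020).

### 2.2 Gradient Projection in Continual Learning

With unlimited memory, orthogonal gradient descent does not forget in linearized models (Bennani et al., 2020). If each task is also solved exactly, projection methods recover the minimum-norm interpolant; see Peng & Vidal (2025).

The closest analysis of truncated memory is that of Doan et al. (2021). They bound forgetting through subspace overlaps and the residuals that later tasks encounter. Those residuals depend on the trajectory, as $G$ does in (1). Sin et al. (2027) analyze projection and regularization with one old and one new task. Our question is how fast errors can grow across many tasks.

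Without projection, sequential training on realizable least squares is non-expansive. This fact underlies the bounds of Evron et al. (2022), and Levinstein et al. (2025) treat finite step budgets.

Our simplest example is a form of the classical error growth in triangular substitution (Higham, 2002, Ch. 8). Geometrically separated time scales, which we use in Theorem 3, appear in the path-length lower bounds of Gupta et al. (2021). To our knowledge, exponential lower bounds for thresholded projection on realizable tasks, the matching upper bounds, and the comparison of the two placements are new.

## 3 Background and Problem Setup

### 3.1 Problem Formulation

A *stream* has a teacher $w^\star\in\mathbb R^d$ with $\|w^\star\|\le1$, and $T$ tasks. In task $t$, client $k\in\{1,\dots,K\}$ has weight $p_k^{(t)}\ge0$, with $\sum_kp_k^{(t)}=1$. Its inputs are the columns of a matrix $X_k^{(t)}$, and an input $z$ has label $z^\top w^\star$. The second-moment matrix of these inputs satisfies $0\preceq H_k^{(t)}\preceq I$. Every such matrix arises from some dataset.

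Writing $e=w-w^\star$ for the error, the task loss is

$$L^{(t)}(w)=\tfrac12e^\top H^{(t)}e,\qquad H^{(t)}=\sum_kp_k^{(t)}H_k^{(t)}.$$

Training starts at $w^{(0)}=0$. Let $w^{(t)}$ and $e^{(t)}$ be the model and its error after task $t$. We measure forgetting by the quantity bounded in (1):

$$F_T=\max_{\tau<T}\left[L^{(\tau)}(w^{(T)})-L^{(\tau)}(w^{(\tau)})\right]\le\tfrac12\|e^{(T)}\|^2.\tag{2}$$

When we describe a task by one dataset, every client holds a copy of it.

### 3.2 Gradient Projection Memory

The memory is a subspace, initially zero. Let $Q$ be the orthogonal projector onto it, and let $P=I-Q$. Vectors in the range of $Q$ are *protected*, and those in the range of $P$ are *free*.

We use the FedProTIP rule with threshold $\epsilon\in(0,1)$, applied to all local inputs. After a task, client $k$ selects the fewest leading left singular vectors of $PX_k$ whose singular values make up at least an $\epsilon$ fraction of the sum of all its singular values. The server adds every selected vector to the memory. If $PX_k$ has rank $n\ge1$, the client selects between $1$ and $\lceil\epsilon n\rceil$ vectors. Our results hold for every way of breaking ties.

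Each task is trained for $E$ rounds of $S$ full-batch steps of size $\eta\in(0,1]$. We abbreviate

$$N=SE,\qquad h=\eta S,\qquad D=\eta SE,\qquad\gamma=1-(1-\eta)^S.$$

Thus $D$ is the training time per task. Let $\bar H=\sum_kp_k\big(I-(I-\eta H_k)^S\big)$, so that $0\preceq\bar H\preceq\gamma I$. One round multiplies the error by the following matrix.

| Method | Round map |
|---|---|
| FedAvg | $I-\bar H$ |
| Server projection | $I-P\bar H$ |
| Local projection (FedProTIP) | $\sum_kp_k(I-\eta PH_k)^S$ |

FOT builds its memory differently. We give both projected methods the same memory, so that only the placement of $P$ differs. FedAvg is non-expansive, so it has $F_T\le1/2$ on every stream.

Some results impose the following conditions, which are Assumptions 4 and 5 of Cha et al. with uniform coefficients. Each is required at the start of every round of every task $t$.

**Assumption 1 (Adequacy).** $\|P\nabla L^{(t)}(w)\|^2\ge\rho\|\nabla L^{(t)}(w)\|^2$.

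**Assumption 2 (Interference).** $\|P\nabla L^{(\tau)}(w)\|\le\beta\|\nabla L^{(\tau)}(w)\|$ for all $\tau<t$.

## 4 Methodology

### 4.1 Amplifying a Protected Error

Let $u$ be a free unit vector, $v$ a protected unit vector, and $x\in(0,1)$. Consider the task with the single input

$$z=\sqrt x\,u-\sqrt{1-x}\,v.\tag{3}$$

Write $f=u^\top e$ and $q=v^\top e$. A locally projected step changes only $f$, and it multiplies the residual $z^\top e=\sqrt x f-\sqrt{1-x}\,q$ by $1-\eta x$. The whole task therefore acts on $(f,q)^\top$ by

$$M_{\eta,N}(x)=\begin{pmatrix}a&b\\0&1\end{pmatrix},\qquad a=(1-\eta x)^N,\qquad b=(1-a)\sqrt{\frac{1-x}{x}}.\tag{4}$$

For server projection, $\bar H=\gamma zz^\top$, and the task acts by $M_{\gamma,E}(x)$. In both cases the gradient is parallel to $z$, so the task has adequacy $x$. Afterwards $u$ is stored, so $z$ is protected and the loss of this task never changes again.

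Extend (4) continuously to $x\in[0,1]$, and define

$$\Lambda(\eta,N)=\max_{0\le x\le1}\|M_{\eta,N}(x)\|^2,\tag{5}$$

where the norm is the spectral norm. The squared norm is $1$ at both endpoints and at least $1+b^2>1$ between them. Hence $\Lambda>1$, and every maximizer is interior.

### 4.2 Exposing the First Task

Take $d\ge T/(1-\epsilon)$. Let $H^{(1)}$ be diagonal, with entries decreasing strictly from $1/2$ to $1/4$. Let $u_1$ be the first coordinate vector, let $u_2,\dots,u_T$ be the last $T-1$, and set $w^\star=-u_1$.

After task 1, the vector $u_1$ is protected. The vectors $u_2,\dots,u_T$ are free, because $\lceil\epsilon d\rceil\le d-T$. The error is $e^{(1)}=s_0u_1$, where $s_0=(1-\eta/2)^N>0$.

**Proposition 1 (Exponential forgetting under favorable coefficients).** *Fix $\epsilon,\rho\in(0,1)$, $\beta>0$, $\eta\in(0,1]$ and $S,E\ge1$. For either projected method there is $b>0$ such that, for every $T\ge2$, some stream satisfies Assumptions 1 and 2 and has*

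$$L^{(1)}(w^{(T)})-L^{(1)}(w^{(1)})\ge\tfrac18s_0^2\left((1+b^2)^{T-1}-1\right).$$

*Proof.* Choose $x\in[\rho,1)$ with $2\sqrt{(1-x)/x}\le\beta$. After the first task above, let task $t$ be (3) with $u=u_t$ and $v=e^{(t-1)}/\|e^{(t-1)}\|$. By induction $e^{(t-1)}$ is protected, and (4) gives $\|e^{(t)}\|^2=(1+b^2)\|e^{(t-1)}\|^2$. Each task adds error in a new coordinate, where $H^{(1)}$ has an entry of at least $1/4$. This proves the inequality.

Adequacy holds because $x\ge\rho$. Old tasks other than the first have protected gradients. For the first, $P$ commutes with $H^{(1)}$, and throughout training

$$\|PH^{(1)}e\|\le\tfrac12\|Pe\|\le\tfrac b2\|e\|\le2b\|H^{(1)}e\|\le\beta\|H^{(1)}e\|.\qquad\square$$

We also use the *chain stream*, in which task $t\ge2$ is (3) with $u=u_t$ and $v=u_{t-1}$. Its final error is $s_0\sum_{t=1}^Tb^{t-1}u_t$, so

$$\tfrac18s_0^2\sum_{t=1}^{T-1}b^{2t}\le F_T\le\tfrac14s_0^2\sum_{t=1}^{T-1}b^{2t}.\tag{6}$$

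## 5 Theoretical Analysis

We now determine how fast forgetting can grow. All suprema range over the streams of Section 3, in any dimension. Proofs are in Appendix A.

**Theorem 1 (Exact growth rate).** *Fix $\epsilon\in(0,1)$, $\eta\in(0,1]$, $S,E,K\ge1$ and $T\ge2$. Let $\lambda=\Lambda(\eta,N)$ for local projection and $\lambda=\Lambda(\gamma,E)$ for server projection. Then*

$$\sup\|e^{(T)}\|^2=\lambda^{T-1},\qquad\frac{\lambda^{T-1}-1}{16(1+D)}\le\sup F_T\le\frac{\lambda^{T-1}}2.$$

*The lower bounds need only identical clients and dimension $O(T/(1-\epsilon)^2)$, and the forgotten task is the first.*

**Theorem 2 (Local versus server projection).** *Let $\epsilon\in(0,1)$, $\eta\in(0,1]$ and $S\ge2$.*

1. *We have $1<\Lambda(\gamma,E)<\Lambda(\eta,N)$ and $\Lambda(\gamma,E)\le E+2$.*
2. *As $D\to\infty$, $\ \Lambda(\eta,N)/D\to c_\star:=\max_{y>0}(1-\exp(-y))^2/y=0.407\ldots$*
3. *If $D\ge4$, there is an $x$, independent of $T$, for which $F_T$ on the chain streams grows exponentially under local projection and stays bounded under server projection.*

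Under Assumptions 1 and 2, the base is governed by

$$\Gamma=\Gamma_1+\Gamma_2,\qquad\Gamma_1=\frac{\log(1+\rho D)}{\rho},\qquad\Gamma_2=D\min\left\{1,\frac{h^2}{\rho}\right\}.$$

**Theorem 3 (Growth under adequacy and interference).** *Consider local projection with $\epsilon,\rho\in(0,1)$, $\beta>0$, $S\ge2$ and $h\le1\le D$. Take the supremum over streams, with any number of clients, that satisfy Assumptions 1 and 2. For every $T\ge3$,*

$$c'\left(1+c(1-\rho)^2\Gamma\right)^T\le\sup F_T\le\tfrac12(11\Gamma)^{T-1},$$

*where $c>0$ is absolute and $c'>0$ is independent of $T$. In particular, for $\rho\le1/2$ the base is $\Theta(\Gamma)$, whatever the value of $\beta>0$.*

**Corollary 1 (Task-dependent schedules).** *Fix $\epsilon\in(0,1)$ and a schedule $(\eta_t,S_t,E_t)_{t\ge1}$ with $\eta_t\in(0,1]$. Under local projection, $F_T$ is bounded uniformly over all $T$ and all streams if and only if $\sum_t\eta_tS_tE_t<\infty$.*

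**Remarks.** These results are consistent with (1). They show that $G^2$ must sometimes be exponential in $T$, even though all losses are convex and 1-smooth and share a minimizer within distance one of the initialization.

Cha et al. use the canonical step size $\eta=1/(S\sqrt E)$, for which $D=\sqrt E$ and $h=1/\sqrt E$. As $E\to\infty$, the unrestricted base is $(c_\star+o(1))\sqrt E$. For $S\ge2$ and fixed $\rho\le1/2$, Assumptions 1 and 2 reduce it to $\Theta(\rho^{-1}\log E)$, which is still unbounded.

Client heterogeneity plays different roles in the two settings. It does not affect the base in Theorem 1. In Theorem 3, client drift produces the term $\Gamma_2$. Two clients can have updates that cancel while their average gradient still satisfies the adequacy condition.

## 6 Conclusion

On realizable least squares, thresholded gradient projection can turn bounded forgetting into exponential forgetting. We found the exact base for local and server projection, and its order under the geometric assumptions of FedProTIP when $\rho$ is bounded away from one. A guarantee polynomial in $T$ must control the error stored in the protected subspace, which fixed coefficients $\rho<1$ and $\beta>0$ do not do.

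Our streams are adversarial, and their dimension grows linearly in $T$. They do not contradict the reported advantage of local projection on image benchmarks. The sharp behavior of the base in Theorem 3 as $\rho\to1$ remains open.

## A Proofs

### A.1 Auxiliary lemmas

We use a standard fact (Bhatia, 1997, Ch. V). On positive semidefinite matrices, $Z\mapsto Z^\theta$ is concave in the semidefinite order for $0\le\theta\le1$ and convex for $1\le\theta\le2$.

**Lemma 1 (Norm of a task map).** *Let $P$ be an orthogonal projector, let $0\preceq H_k\preceq I$, and let $(p_k)$ be a probability vector. Then*

$$\Big\|\Big(\sum_kp_k(I-\eta PH_k)^S\Big)^E\Big\|^2\le\Lambda(\eta,SE).$$

*Proof.* For $n\ge1$ and $y\in[0,1]$, define

$$\phi_n(y)=\eta\sum_{i=0}^{n-1}\left(y^{i/n}-y^{1+i/n}\right)-(1-y)^2.$$

By the fact above, $\phi_n$ is operator concave. For $y<1$, summing the geometric series gives

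$$\phi_n(y)=(1-y)^2\left(\frac{\eta}{1-y^{1/n}}-1\right).\tag{7}$$

In particular, $\phi_N(a)=b^2$ for the entries of (4).

Write matrices in blocks with respect to the free and protected subspaces. Let $\mathcal M_n$ be the set of matrices

$$M=\begin{pmatrix}Z&Y\\0&I\end{pmatrix}\quad\text{with}\quad Z=Z^\top,\quad(1-\eta)^nI\preceq Z\preceq I,\quad YY^\top\preceq\phi_n(Z).$$

**Step 1: one local step lies in $\mathcal M_1$.** Let $(A,B)$ be the first block row of $H_k$. From $H_k^2\preceq H_k$ we get $BB^\top\preceq A-A^2$. The matrix $I-\eta PH_k$ has $Z=I-\eta A$ and $Y=-\eta B$, and $\phi_1(Z)=\eta^2(A-A^2)$.

**Step 2: if $M\in\mathcal M_n$, then $M^r\in\mathcal M_{nr}$.** The upper blocks of $M^r$ are $Z^r$ and $\pi(Z)Y$, where $\pi(y)=1+y+\dots+y^{r-1}$. By (7), $\pi(y)^2\phi_n(y)=\phi_{nr}(y^r)$. Hence $\pi(Z)YY^\top\pi(Z)\preceq\phi_{nr}(Z^r)$.

**Step 3: $\mathcal M_n$ is convex.** For weighted averages $\bar Z$ and $\bar Y$,

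$$\bar Y\bar Y^\top\preceq\sum_kp_kY_kY_k^\top\preceq\sum_kp_k\phi_n(Z_k)\preceq\phi_n(\bar Z).$$

Steps 1–3 place the task map in $\mathcal M_N$.

**Step 4: the norm.** Let $\lambda=\Lambda(\eta,N)>1$. Taking a Schur complement in $\lambda I-MM^\top$ shows that

$$\|M\|^2\le\lambda\iff Z^2+\frac{\lambda}{\lambda-1}YY^\top\preceq\lambda I.\tag{8}$$

Apply (8) to the matrices (4). It gives $y^2+\frac\lambda{\lambda-1}\phi_N(y)\le\lambda$ for all $y\in[(1-\eta)^N,1]$. For $M\in\mathcal M_N$, the spectrum of $Z$ lies in this interval and $YY^\top\preceq\phi_N(Z)$. The right side of (8) follows. $\square$

To attain this norm repeatedly, each task must restore the optimal ratio of free to protected error. Thresholding makes this possible. Let $m=\lceil1/(1-\epsilon)\rceil$, so that $m\ge2$ and $\lceil\epsilon m\rceil\le m-1$. Let $M(x)$ denote the matrix of Section 4.1 for the method in question.

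**Lemma 2 (Partial protection).** *Let $e=fu+qv$, where $f,q>0$, $u$ is a free unit vector and $v$ is a protected unit vector. Suppose that $\|M(x)(f,q)^\top\|^2=\lambda(f^2+q^2)$ with $x\in(0,1)$ and $\lambda\ge1$. Let $V\ni u$ be a free subspace of dimension $m$, with projector $\Pi_V$.*

*There are a task with $PHP=x\Pi_V$, an orthonormal basis $v_1,\dots,v_m$ of $V$, and unit vectors $u',v'$ such that the error after training is $\sqrt\lambda(fu'+qv')$. If $v_1,\dots,v_r$ are then stored, for any $1\le r\le m-1$, the vector $u'$ is free and $v'$ is protected.*

*Proof.* Take $z$ as in (3) and $H=zz^\top+x(\Pi_V-uu^\top)$. The two summands have orthogonal ranges, so $0\preceq H\preceq I$. Also $PHP=x\Pi_V$.

On the plane spanned by $u$ and $v$, the matrix $H$ agrees with $zz^\top$. Training therefore produces $f'u+qv$ with $f'^2=\lambda f^2+(\lambda-1)q^2$. Choose the basis of $V$ so that

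$$f'u=\sqrt{\lambda-1}\,q\,v_1+\sqrt\lambda\,f\,v_m.$$

Then take $u'=v_m$ and $v'=(v+\sqrt{\lambda-1}\,v_1)/\sqrt\lambda$. $\square$

### A.2 Proof of Theorem 1

**Step 1: upper bounds.** The first task has $P=I$ and is non-expansive. For local projection, apply Lemma 1 to each later task. For server projection, apply it with one client, Hessian $\bar H/\gamma$, step size $\gamma$ and one local step. This gives $\|e^{(T)}\|^2\le\lambda^{T-1}$, and (2) bounds $F_T$.

**Step 2: a stream with ties.** Let $x$ maximize $\|M(x)\|$. The entries of $M(x)^\top M(x)$ are positive, so it has a top unit eigenvector $(f,q)$ with $f,q>0$.

Take $d=Tm^2$ and $H^{(1)}=\sigma I$ with $0<\sigma<1$. Let $e^{(0)}$ have first coordinate $q$, last coordinate $f$, and zeros elsewhere. Suppose that task 1 stores the first $r$ coordinate vectors, for some $1\le r\le\lceil\epsilon d\rceil$. The last $Tm$ coordinates then remain free.

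Apply Lemma 2 for each of the remaining $T-1$ tasks. Each time, form $V$ from the current $u$ and $m-1$ unused coordinates among the last $Tm$. If vectors are stored as in that lemma, then

$$\|e^{(T)}\|^2=(1-\eta\sigma)^{2N}\lambda^{T-1},\qquad L^{(1)}(w^{(T)})-L^{(1)}(w^{(1)})=\tfrac\sigma2(1-\eta\sigma)^{2N}(\lambda^{T-1}-1).\tag{9}$$

**Step 3: removing the ties.** In each task, $PHP$ is a positive multiple of a projector, whose range has a prescribed ordered basis $v_1,\dots,v_n$. Replace $H$ by

$$(1-\delta)H+\delta\sum_{i=1}^n v_iv_i^\top/i,\qquad0<\delta<1.$$

This matrix lies between $0$ and $I$. By induction over tasks, the nonzero singular values seen by the memory rule are now strictly ordered. The rule therefore stores $v_1,\dots,v_r$ for some $1\le r\le\lceil\epsilon n\rceil$, as Step 2 requires.

Choose a sequence $\delta\to0$ along which all these ranks are constant. The projectors are then fixed, so the errors and losses converge to those in (9).

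Letting $\sigma\to0$ gives $\sup\|e^{(T)}\|^2\ge\lambda^{T-1}$. Taking $\sigma=1/(2+2D)$ gives $(1-\eta\sigma)^N\ge1-D\sigma\ge1/2$, and hence the bound on $F_T$. $\square$

### A.3 Proof of Theorem 2

The function $\omega(x)=1-(1-\eta x)^S$ is increasing and strictly concave on $[0,1]$, with $\omega(0)=0$ and $\omega(1)=\gamma$. Hence

$$\omega(x)>\gamma x\qquad(0<x<1).\tag{10}$$

**Part 1.** Let $x'$ maximize $\|M_{\gamma,E}\|$, and choose $x$ with $\omega(x)=\gamma x'$. By (10), $x<x'$. Thus $M_{\eta,N}(x)$ has the same $a$ as $M_{\gamma,E}(x')$ and a larger $b$. The determinants agree and the Frobenius norm is larger, so the spectral norm is larger.

For every matrix of the form (4),

$$1+b^2\le\|M\|^2\le2+b^2.\tag{11}$$

For the server, $b^2\le(1-a)/x\le\gamma E\le E$.

**Part 2.** Substituting $x=y/D$ gives

$$b^2/D=\left(1-(1-y/N)^N\right)^2(1-y/D)/y.$$

This is at most $\min\{y,1/y\}$. Since $N\ge D$, it converges to $(1-\exp(-y))^2/y$ uniformly on compact subsets of $(0,\infty)$. The maxima therefore converge, and (11) gives the claim.

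**Part 3.** Write $b_{\rm loc}$ and $b_{\rm srv}$ for the values of $b$ under the two methods. By (10), $b_{\rm srv}<b_{\rm loc}$ on $(0,1)$. For $D\ge4$,

$$b_{\rm loc}(1/4)\ge\sqrt3\,(1-\exp(-1))>1,\qquad b_{\rm loc}(1)=0.$$

Let $x_0$ be the first point above $1/4$ at which $b_{\rm loc}=1$. For $x$ slightly below $x_0$ we have $b_{\rm srv}(x)<1<b_{\rm loc}(x)$. Apply (6). $\square$

### A.4 Proof of Theorem 3: upper bound

Fix a task with global Hessian $H$. Let $e_j$ be the error after $j$ rounds, continuing the recursion past $j=E$ when convenient. By scaling, assume $\|e_0\|=1$.

**Step 1: a surrogate Hessian.** Put $J_k=H_k^{1/2}PH_k^{1/2}$. Since $H_k^{1/2}(I-\eta PH_k)=(I-\eta J_k)H_k^{1/2}$, the round map equals $I-P\tilde H$, where

$$\tilde H=\sum_kp_kH_k^{1/2}\Big(\eta\sum_{s=0}^{S-1}(I-\eta J_k)^s\Big)H_k^{1/2}.$$

The middle factor lies between $(h-h^2/2)I$ and $hI$. Hence $\frac h2H\preceq\tilde H\preceq hH\preceq I$. For every $e$, the triangle and Jensen inequalities give

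$$\|(\tilde H-hH)e\|^2\le\Big(\frac{h^2}2\sum_kp_k\|H_k^{1/2}e\|\Big)^2\le\frac{h^4}4e^\top He\le\frac{h^3}2e^\top\tilde He.\tag{12}$$

**Step 2: a scalar sequence.** Let $R=I-\tilde H^{1/2}P\tilde H^{1/2}$, $y=\tilde H^{1/2}e_0$ and $\ell_j=y^\top R^jy$. Because $0\preceq R\preceq I$, both $\ell_j$ and $\ell_j-\ell_{j+1}$ are nonnegative and nonincreasing. Also $\ell_0\le h$.

From $\tilde H^{1/2}e_j=R^jy$ we obtain

$$e_i^\top\tilde He_j=\ell_{i+j},\qquad\langle P\tilde He_i,P\tilde He_j\rangle=\ell_{i+j}-\ell_{i+j+1}.$$

Consequently,

$$\|e_E-e_0\|^2=\sum_{i,j=0}^{E-1}(\ell_{i+j}-\ell_{i+j+1})\le\sum_{j=0}^{E-1}\ell_j,\qquad\|P\tilde He_j\|^2=\ell_{2j}-\ell_{2j+1}\le\frac{\ell_j}{j+1}.\tag{13}$$

The last inequality follows by summing the differences with indices $j,\dots,2j$.

**Step 3: using adequacy.** Put $\xi_j=(\tilde H-hH)e_j$. By (12), $\|\xi_j\|^2\le h^3\ell_{2j}/2\le h^3\ell_j/2$. For $j<E$, Assumption 1 gives $\|He_j\|\le\rho^{-1/2}\|PHe_j\|$. Therefore

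$$\ell_j=e_0^\top\tilde He_j\le\|\tilde He_j\|\le\frac{\|P\tilde He_j\|+2\|\xi_j\|}{\sqrt\rho}\le\sqrt{\frac{\ell_j}\rho}\left(\frac1{\sqrt{j+1}}+\sqrt{2h^3}\right).$$

Combining this with $\ell_j\le h$ gives

$$\ell_j\le\min\left\{h,\ \frac2{\rho(j+1)}+\frac{4h^3}\rho\right\}\le\frac{4h}{1+\rho h(j+1)}+4h\min\left\{1,\frac{h^2}\rho\right\}.$$

Sum over $j<E$, bounding the first sum by an integral. By (13), $\|e_E-e_0\|^2\le4\Gamma$.

Since $D\ge1$, we have $\Gamma\ge\Gamma_1\ge\log2$. Hence $\|e_E\|^2\le(1+2\sqrt\Gamma)^2\le11\Gamma$. The first task is non-expansive, and (2) completes the proof. $\square$

### A.5 Proof of Theorem 3: lower bound

Let $\kappa^2=(1-\rho)/\rho$. A gradient $g$ satisfies Assumption 1 exactly when $\|Qg\|\le\kappa\|Pg\|$. Define

$$\psi(x)=\eta\sum_{s=0}^{S-1}(1-\eta x)^s,$$

which lies in $[h/2,h]$ for $x\in[0,1]$. In one round, a client with the single input $z$ moves by

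$$-\psi(\|Pz\|^2)\,(z^\top e)\,Pz.\tag{14}$$

Steps 1 and 2 construct tasks that start from a protected error, scaled to be a unit vector $v$. Each client has one input, whose free part lies along a new coordinate. After such a task, all its inputs and the entire error are protected, so the construction can be repeated. We call $\|e\|^2-1$ at the end of the task its *gain*. Below, $c_1,c_2,c_3$ are positive absolute constants.

**Step 1: an adequate task with gain at least $c_1(1-\rho)\Gamma_1$.**

If $\rho D<1$, use (3) with $x=\max\{\rho,1/(2D)\}$. Then $1/2\le Dx\le1$ and $1-x\ge(1-\rho)/2$. The gain is

$$b^2\ge\tfrac12(1-\exp(-1/2))^2(1-\rho)D,$$

which suffices because $D\ge\Gamma_1$.

Now suppose $\rho D\ge1$. Let $n=\lceil\log_2(1+\rho D)\rceil$, and choose $x$ with $(1-x)/x=\kappa^2/49$, so that $x\ge\rho$. For $i=1,\dots,n$, give client $i$

$$p_i=\frac{2^{-i}}{1-2^{-n}},\qquad z_i=\sqrt x\,u_i-\sqrt{1-x}\,v,$$

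where the $u_i$ are new coordinate vectors. Put $\omega=x\psi(x)\in[\rho h/2,1)$. By (14), each round multiplies $z_i^\top e$ by $1-p_i\omega$. After $j$ rounds the gradient is

$$g=-\sqrt{1-x}\sum_i\nu_iz_i,\qquad\nu_i=p_i(1-p_i\omega)^j.$$

Thus $\|Qg\|/\|Pg\|=(\kappa/7)\|\nu\|_1/\|\nu\|_2$, and adequacy follows once we show that $\|\nu\|_1\le7\max_i\nu_i$.

Write $\nu_i/\nu_{i+1}=2s_i$, where

$$\log s_i=-j\sum_{r\ge1}(1-2^{-r})\frac{(p_i\omega)^r}r.$$

Halving $p_i$ at least halves each term of the sum, so $s_i\le s_{i+1}^2\le1$. Let $i_*$ maximize $\nu_i$.

- If $i_*>1$, then $s_{i_*-1}\le1/2$. Hence $\nu_i\le\nu_{i+1}/2$ for $i\le i_*-2$, and $\sum_{i<i_*}\nu_i\le2\nu_{i_*}$.
- If $i_*<n$, then $s_{i_*}\ge1/2$. Hence $\nu_{i+1}\le\nu_i/\sqrt2$ for $i_*<i<n$, and $\sum_{i>i_*}\nu_i\le4\nu_{i_*}$.

This proves adequacy.

The final $u_i$-coordinate of the error is $(\kappa/7)\big(1-(1-p_i\omega)^E\big)$. Since $2^n\le4\rho D$, we have $p_i\omega E\ge1/8$. The gain is therefore at least $n\kappa^2(1-\exp(-1/8))^2/49$, and $n\kappa^2\ge(1-\rho)\Gamma_1$.

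**Step 2: gain from client drift.** Let $\zeta=\min\{1,\kappa h\}/1100$, so that

$$\zeta^2D\ge(1-\rho)\Gamma_2/1100^2.\tag{15}$$

Suppose $\zeta^2D\ge2$. Put $x=1/(\zeta^2D)$, $\alpha_1=1/2$ and $\alpha_2=1/\sqrt2$. For $i=1,2$, let $\psi_i=\psi(\alpha_i^2)$ and $\theta_i=\zeta h/(\alpha_i\psi_i)\le4\zeta$. With new coordinate vectors $u,u'$, give three equally weighted clients the inputs

$$z_1=\alpha_1u+\theta_1v,\qquad z_2=\alpha_2u-\theta_2v,\qquad z_3=\zeta\left(\sqrt x\,u'-\sqrt{1-x}\,v\right).$$

All three have norm at most one.

While $u^\top e=0$, the displacements (14) of the first two clients are $-\zeta hu$ and $+\zeta hu$. They cancel, so $u^\top e=0$ at the start of every round.

Their gradients do not cancel. By the mean value theorem, $h\le1$ and $S\ge2$,

$$\psi_1-\psi_2\ge\frac{\eta^2}4\sum_{s=1}^{S-1}s(1-\eta/2)^{s-1}\ge\frac{\eta^2S(S-1)}{16}\ge\frac{h^2}{32}.$$

It follows that

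$$\|Pg\|\ge|u^\top g|=\frac{\zeta h}3\cdot\frac{\psi_1-\psi_2}{\psi_1\psi_2}\ge\frac{\zeta h}{96}.$$

Each round multiplies $z_3^\top e$ by $1-\psi(1/D)/(3D)$, which lies in $[0,1-1/(6E)]$. In particular $|z_3^\top e|\le\zeta$, so

$$\|Qg\|\le\tfrac13(\theta_1^2+\theta_2^2+\zeta^2)\le11\zeta^2\le\frac{\kappa\zeta h}{100}\le\kappa\|Pg\|.$$

The task is thus adequate. By $x\le1/2$ and (15), its gain along $u'$ is at least

$$(1-\exp(-1/6))^2\,\frac{1-x}x\ge c_2(1-\rho)\Gamma_2.$$

If instead $\zeta^2D<2$, then (15) and $\Gamma_1\ge\log2$ give $\Gamma_1\ge c_3(1-\rho)\Gamma_2$. In either case, one of the tasks in Steps 1 and 2 has gain at least $c(1-\rho)^2\Gamma$.

**Step 3: converting error into forgetting.** Let task 1 have the single input $w^\star/\sqrt2$, with $\|w^\star\|=1$. It leaves a protected error of norm $s_0$. Use the task just selected for tasks $2,\dots,T-2$, with new coordinates each time. The resulting error is $R_Tv$, where $v$ is a protected unit vector and

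$$R_T^2\ge s_0^2\left(1+c(1-\rho)^2\Gamma\right)^{T-3}.$$

Let $a,b>0$ be given by (4) with $x=\rho$, and let $u,u'$ be new coordinate vectors. Task $T-1$ has Hessian

$$zz^\top+\mu uu^\top,\qquad z=\sqrt\rho\,u'-\sqrt{1-\rho}\,v.$$

Choose $0<\mu<\rho$ with $\sqrt\rho/(\sqrt\rho+\sqrt\mu)\ge\epsilon$. The memory then stores $u'$ and leaves $u$ free. During this task $u^\top e=0$, so the gradient is parallel to $z$ and is adequate. Afterwards the error is protected, with

$$\|e\|=\sqrt{1+b^2}\,R_T,\qquad|z^\top e|=a\sqrt{1-\rho}\,R_T.$$

Task $T$ is (3) with $x=\rho$, free vector $u$, and the normalized current error as its protected vector. It leaves $z^\top e$ unchanged and raises $u^\top e$ monotonically from $0$ to $b\sqrt{1+b^2}\,R_T$. Throughout this task,

$$\frac{\|P\nabla L^{(T-1)}\|}{\|\nabla L^{(T-1)}\|}\le\frac{\mu b\sqrt{1+b^2}}{a\sqrt{1-\rho}}.$$

Decrease $\mu$, independently of $T$, until the right side is at most $\beta$. Every other old task has protected inputs, so Assumption 2 holds. Finally, the loss of task $T-1$ increases by $\frac\mu2b^2(1+b^2)R_T^2$, which gives the stated bound. $\square$

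### A.6 Proof of Corollary 1

Write $D_t=\eta_tS_tE_t$. A local step has norm at most $1+\eta_t$, so $\|e^{(T)}\|\le\exp(\sum_tD_t)$. With (2), this proves sufficiency.

For necessity, repeat Steps 2 and 3 of Appendix A.2 with $f=q=1/\sqrt2$, $x=1/5$ and $\sigma=1/2$. In task $t$ we have $b_t=2(1-a_t)$, so Lemma 2 applies with

$$\lambda_t=\frac{1+(2-a_t)^2}2\ge2-a_t\ge2-\exp(-D_t/5).$$

Thus $\sup F_T$ is at least a fixed positive multiple of $\prod_{t=2}^T\lambda_t-1$. This product diverges whenever $\sum_tD_t=\infty$. $\square$
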